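# Markov Potential Games with Decoupled Dynamics: Sharp Sample Complexity without Sufficient Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov potential games of horizon $H$ in which each of $n$ agents controls its own chain, with at most $S$ states and $A$ actions, and only the rewards are coupled. The goal is a local policy whose Nash gaps sum to at most $\epsilon$. We give a decentralized algorithm that needs no exploration assumption. If the potential has range $\Delta$, the leading term of its sample complexity is $\widetilde O(n^2S\sqrt{n\min\{n,SA\}}\,H^2\Delta/\epsilon^3)$. We also prove lower bounds for centralized learners with noisy rewards. Together these identify the minimax rate as $n^3SH^2\Delta/\epsilon^3$ when $A\ge n$, and as $n^{5/2}\sqrt A\,H^2\Delta/\epsilon^3$ when $A\le n$ and $S$ is bounded, up to logarithmic factors.

## I. INTRODUCTION

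In robot teams and sensor networks, each agent moves under its own dynamics, while its payoff depends on the others. Zhang, Zhang, Konda, Ferguson, Marden and Li [1] model such systems as Markov games with decoupled dynamics. They measure a policy by the *sum* of the agents' Nash gaps, which is the quantity entering their welfare guarantee. For potential games, their algorithm MA-SPI makes this sum at most $\epsilon$ with a number of episodes whose leading term is
$$\widetilde O\big(n^4H^7(\Delta+1)^2/(c^6\epsilon^4)\big).$$
They assume that every policy visits every local state at every stage with probability above $c$. Thus $c\le1/S$, and many games admit no such $c$.

The strongest earlier bound that we know to apply is that of Nash coordinate ascent, by Song, Mei and Bai [2]. There the agents take turns, and the *largest* gap is controlled from bandit feedback. Running it on the local chains with accuracy $\epsilon/n$ gives the leading term $\widetilde O(n^4SAH^3\Delta/\epsilon^3)$. Jordan and Kamgarpour [3] extend MA-SPI to partial observations under a coverage condition, and Etesami [4] treats independent chains without a potential. The dependence of iteration complexity on the number of agents is studied in [5], and Frank–Wolfe learning in potential games in [6].

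**Our Contributions:** Theorem 1 removes the exploration assumption of [1] and improves the leading term in each of $n,S,H,\Delta,\epsilon$. The agents use the same feedback as in [1] and exchange no messages. With bandit feedback the leading term grows by a factor $A$. It is then still smaller than the one obtained from [2] by a factor of at least $nH$.

Theorem 2 gives two lower bounds. The first shows that the best possible dependence on $n$ changes with the number of actions, from $n^{5/2}$ for two actions to $n^3$ for $n$ actions. The second shows that, for $A\ge n$, our leading term is optimal in all parameters simultaneously.

## II. PROBLEM SETTINGS AND PRELIMINARIES

### A. Markov potential games with decoupled dynamics

Agent $i$ has an unknown initial distribution and unknown transitions $P_{i,h}(\cdot\mid s_i,a_i)$. The agents' chains evolve independently. Write $z_i=(s_i,a_i)$ for a local state-action pair. The stage reward is $r_{i,h}(z_1,\dots,z_n)\in[0,1]$. A *local policy* draws $a_{i,h}\sim\pi_{i,h}(\cdot\mid s_{i,h})$, and $J_i(\pi)$ is agent $i$'s expected total reward.

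**Definition 1 ([1]).** The game is a *Markov potential game* (MPG) if there are functions $\phi_h$ such that $r_{i,h}-\phi_h$ does not depend on $z_i$, for all $i,h$. A local policy is an *$\epsilon$-NE* if
$$\operatorname{NE-Gap}(\pi):=\sum_{i=1}^n\Big(\max_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)\Big)\le\epsilon .$$

Let $\Phi(\pi)=\mathbb E^\pi\sum_h\phi_h$, and let $\Delta$ be a known bound on $\max\Phi-\min\Phi$. We may assume $\Delta\le nH$.

Each agent sees its own trajectory and one of two kinds of feedback.

- **Counterfactual feedback.** For every own action $a$, it receives a number in $[0,1]$ with mean $r_{i,h}((s_{i,h},a),z_{-i,h})$. This is the information used by the reward estimator of [1].
- **Bandit feedback.** It receives this number only for the action it played.

The feedback is drawn from a law that depends only on $h$ and the joint pair. It may be correlated across agents and actions. Exact rewards, as in [1], are a special case.

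The *cell* of $z=(s,a)$ is the set of own pairs whose visit yields an observation of $z$. An agent has at most $d$ cells, where $d=S$ for counterfactual feedback and $d=SA$ for bandit feedback.

### B. Other preliminaries

An agent plays a *mixture* by privately drawing a local policy at the start of each episode. We identify a mixture with its occupancy $x_i=(x_{i,h})_h$, where $x_{i,h}$ is the law of $z_{i,h}$. An agent can form convex combinations of mixtures without knowing their occupancies. The local policy $\pi_{i,h}(a\mid s)\propto x_{i,h}(s,a)$ has the same occupancy, so $J_i$, $\Phi$ and $\operatorname{NE-Gap}$ extend to mixtures.

Define the averaged reward $\bar r_{i,h}(x)(z)=\mathbb E\,r_{i,h}(z,z_{-i})$, with independent $z_{i'}\sim x_{i',h}$. Then
$$J_i(x)=\langle\bar r_i(x),x_i\rangle,\qquad \Phi(x_i',x_{-i})-\Phi(x)=\langle\bar r_i(x),x_i'-x_i\rangle. \tag{1}$$

We use one result on reward-free exploration.

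**Lemma 1 (Ménard et al. [7, Theorem 1]).** Let $\epsilon'\in(0,1]$ and $\delta'\in(0,1)$. In a single-agent MDP, with probability at least $1-2\delta'$, RF-Express stops within $\widetilde O(H^3SA(S+\log(1/\delta'))/\epsilon'^2)$ episodes and returns transitions $\widehat P$ with the following property. For all reward functions with values in $[0,1]$ simultaneously, an optimal policy under $\widehat P$ is $\epsilon'$-optimal under the true transitions.

A random initial state is handled by adding one dummy stage.

## III. LEARNING A NASH EQUILIBRIUM WITHOUT SUFFICIENT EXPLORATION

### A. Algorithm design: soft policy iteration with extrapolation

Fix $\epsilon,\delta\in(0,1]$ and a large absolute constant $C_0$. Set
$$\kappa=\sqrt{n\min\{n,SA\}},\qquad \ell=\Big\lceil C_0\log\frac{2nHSA}{\epsilon\delta}\Big\rceil,\qquad \alpha=\frac{\epsilon}{nH\ell}.$$
Let $1/\eta$ be the least power of two that is at least $\ell^8\kappa d/\alpha^2$, and let $T=\lceil\ell(1+\Delta/\epsilon)\rceil/\eta$. For large $C_0$ we have $\log_2(1/\eta)\le\ell/4$.

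The agents start from any policy $x^0$. They move simultaneously toward optimistic best responses $y_i^t$, as in conservative policy iteration [8]:
$$x_i^{t+1}=(1-\eta)x_i^t+\eta y_i^t. \tag{2}$$
The difficulty is to track $\bar r_i(x^t)$ while all the agents move. We estimate its increments, as in variance reduction [9], over dyadic time intervals, as in [10]. Each increment is obtained by polynomial extrapolation, a device related to the method of [11].

**Data collection.** Put $x^t=y^t=x^0$ for $t<0$. For $t\ge0$ let
$$b_t=\gcd(t,1/\eta),\qquad t^-=t-b_t,\qquad \beta_t=1-(1-\eta)^{b_t}\in[\eta b_t/2,\eta b_t].$$
Then $x^t=(1-\beta_t)x^{t^-}+\beta_t\bar y^t$, where $\bar y^t$ is a known mixture of $y^{t^-},\dots,y^{t-1}$. The line
$$x^t(\xi)=x^t+\xi(\bar y^t-x^t)$$
passes through $x^{t^-}$ at $\xi=-\beta_t/(1-\beta_t)$. For each scale
$$\theta_j=2^{-j}/(2\ell^2\kappa),\qquad 0\le j\le\lceil\log_2n\rceil,$$
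and each $k=1,\dots,\ell$, the agents play $x^t(\theta_jk^2)$ for $b_t$ episodes.

**Estimation.** Fix $i,h,z$ and a scale $j$. Let $\widehat F_k$ be the mean of the $N_k$ observations of $z$ in batch $k$, or $0$ if there are none. Set
$$e_{t,j}=\max_k\min\{1,\sqrt{\ell/N_k}\},\qquad \rho_{t,j}=\frac{\beta_t}{(1-\beta_t)\theta_j}.$$
Let $L_1,\dots,L_\ell$ be the Lagrange basis polynomials for the nodes $1,4,\dots,\ell^2$. The *fresh* estimate and its width are
$$\sum_kL_k(0)\widehat F_k,\qquad 2\ell e_{t,j}.$$
If $\rho_{t,j}\le1$, which forces $b_t<1/\eta$, there is also a *carried* estimate and width:
$$g_{t^-,j}+\sum_k\big(L_k(0)-L_k(-\rho_{t,j})\big)\widehat F_k,\qquad w_{t^-,j}+6\ell\rho_{t,j}e_{t,j}.$$
Let $(g_{t,j},w_{t,j})$ be the available pair with the smaller width.

The right scale depends on the other agents' movements, so we select it by Lepski's rule [12]. Let $I_j=\{r\in[0,1]:|r-g_{t,j}|\le w_{t,j}+\alpha\}$. Take the least $j$ for which $\bigcap_{j'\ge j}I_{j'}$ is nonempty, and let $\hat r^t_{i,h}(z)$ be any point of this intersection (or $0$ if there is no such $j$). Define the bonus
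$$\mathrm{bon}^t_{i,h}(z)=\min\Big\{1,\ \max_j2^{-j}w_{t,j}^2/\alpha\Big\}.$$

**Algorithm 1 (agent $i$).**

1. Run RF-Express with $\epsilon'=\alpha H$ and $\delta'=\delta/(8n)$, for the number of episodes in Lemma 1, to obtain $\widehat P_i$.
2. For $t=0,\dots,T-1$, collect data and estimate as above. Let $y_i^t$ be an optimal policy under $\widehat P_i$ for the reward $\min\{1,\hat r_i^t+\mathrm{bon}_i^t\}$, and update by (2).
3. For $k=1,\dots,\ell$, play $x_i^{\tau_k}$ for $H$ batches of $M=\lceil SA/\alpha^2\rceil$ episodes. Output $\hat\pi_i^{(k)}$, where $\hat\pi^{(k)}_{i,h}(\cdot\mid s)$ is the empirical action distribution at $(h,s)$ in batch $h$, or uniform if $(h,s)$ was not visited.

The indices $\tau_k$ are independent and uniform on $\{0,\dots,T-1\}$. They are drawn in advance and are the only shared randomness.

### B. Sample complexity

**Theorem 1.** In every MPG with decoupled dynamics, Algorithm 1 uses
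$$\widetilde O\left(\frac{n^2\sqrt{n\min\{n,SA\}}\;d\,H^2(\Delta+\epsilon)}{\epsilon^3}+\frac{n^2S^2AH^3}{\epsilon^2}\right)$$
episodes, where $d=S$ for counterfactual feedback and $d=SA$ for bandit feedback. With probability at least $1-\delta$,
$$\frac1T\sum_{t<T}\operatorname{NE-Gap}(x^t)\le\frac\epsilon8\qquad\text{and}\qquad\min_{k\le\ell}\operatorname{NE-Gap}(\hat\pi^{(k)})\le\epsilon .$$

As in [1], the second guarantee concerns the best policy in a list. Here the list has logarithmic length.

For the lower bound, the learner may know the transitions, see all states and all counterfactual feedback, and choose the joint action. Its *cost* is the number of episodes plus the number of local policies it outputs.

**Theorem 2.** There is an absolute constant $C$ such that the following holds. Let $\epsilon\le1$, $A\ge2$, $\bar A=\min\{n,A\}$ and $K=\lceil C\log(2nSH/\epsilon)\rceil$. Suppose that
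$$n\ge K^{20},\qquad K^{20}\epsilon\le\Delta\le H\sqrt{n\bar A}.$$
Consider a learner whose output contains an $\epsilon$-NE with probability at least $1/10$ in every MPG with these parameters.

1. Its worst-case cost is at least $K^{-C}\,n^2\sqrt{n\bar A}\,H^2\Delta/\epsilon^3$.
2. If $A\ge C$, its worst-case cost is also at least $K^{-C}\,n^2S\bar A\,H^2\Delta/\epsilon^3$.

Comparing the two theorems gives the following.

**Corollary 1.** Assume the conditions of Theorem 2 and $\epsilon\le\kappa\Delta/(SAH)$. The minimax sample complexity under counterfactual feedback is
$$\widetilde\Theta\Big(\frac{n^3SH^2\Delta}{\epsilon^3}\Big)\ \text{ if }A\ge n,\qquad \widetilde\Theta\Big(\frac{n^{5/2}\sqrt A\,H^2\Delta}{\epsilon^3}\Big)\ \text{ if }A\le n\text{ and }S=O(1).$$

## IV. PROOF SKETCHES

Theorem 1 rests on three steps. All proofs are in the Appendix.

**Step 1: the update creates its own coverage.** A response that puts mass on a rarely visited pair raises that pair's occupancy, so this cannot happen often.

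**Lemma 2.** Let $x^t,y^t$ be distributions on $m$ points that satisfy (2), and let $b$ divide $1/\eta$. Write $x^t=(1-\beta)x^{t-b}+\beta\bar y^{t,b}$, where $\beta=1-(1-\eta)^b$. Then
$$\sum_{t\in\{b,2b,\dots,T\}}b\sum_z\frac{\bar y^{t,b}(z)}{x^t(z)+\eta^2}\le6mT.$$

**Step 2: tracking the averaged rewards.** Lemma 2 bounds the bonuses. It also shows that the averaged rewards usually stay bounded on a complex disc of radius about $1/\kappa$ in $\xi$, which makes extrapolation accurate.

**Lemma 3.** With probability at least $1-\delta/4$, there are $\zeta_{t,h}\ge0$ such that, for all $i,h,t$,
$$|\hat r^t_{i,h}-\bar r_{i,h}(x^t)|\le\mathrm{bon}^t_{i,h}+\zeta_{t,h}\quad\text{pointwise},$$
$$\frac1T\sum_t\zeta_{t,h}\le27\alpha\sqrt\ell,\qquad\frac1T\sum_t\langle\mathrm{bon}^t_{i,h},y^t_{i,h}\rangle\le24\alpha.$$

**Step 3: from mixtures to local policies.** The agents' errors in line 3 are independent and nearly unbiased, so they do not accumulate over agents.

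**Lemma 4.** If $\hat\pi$ is obtained from $x$ as in line 3, then $\mathbb E\operatorname{NE-Gap}(\hat\pi)\le\operatorname{NE-Gap}(x)+5nH\alpha$.

For Theorem 2 we place a sequence of locks along a long path. Each lock is a chain of secrets that must be learned one at a time from weak signals. Until the last lock is open, many agents have a profitable deviation, even under randomized policies. The chain is modeled on lower bounds for nonconvex optimization [13], [14]. Embedding a path in a potential follows [15], [16], and our path is that of the Klee–Minty cube [17].

## V. APPLICATION TO THE DYNAMIC COVERING GAME

It is shown in [1] that an $\epsilon$-NE of a $(\lambda,\mu)$-generalized smooth game has welfare at least $(\lambda W^\star-\epsilon)/(1+\mu)$, where $W^\star$ is the optimum over local policies. The utility-sharing covering game of [1] is an MPG with $\lambda/(1+\mu)=1-1/e$. With its rewards scaled to $[0,1]$, the $\epsilon$-NE from Theorem 1 therefore has welfare at least $(1-1/e)(W^\star-\epsilon)$.

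The grid example of [1] uses $c=6^{-10}/49$, so that $c^{-6}>10^{56}$. Theorem 1 has no such factor. It also covers deterministic motion and fixed starting positions, where the exploration assumption fails.

## VI. CONCLUSIONS AND FUTURE WORKS

We have shown that decentralized agents can learn an $\epsilon$-NE without an exploration assumption, at the minimax rate in the two regimes of Corollary 1.

The bounds do not match when $S$ is large and $A\ll n$, and we have not shown that the extra factor $A$ under bandit feedback is necessary. The lower bounds require polylogarithmically many agents and use reward noise that is correlated across agents. Faster rates may be possible with independent noise or exact rewards.

## APPENDIX

### A. Proof of Theorem 1

Work on the event that Lemma 1 holds for all agents and Lemma 3 holds. It has probability at least $1-\delta/2$.

The planning reward lies between $\bar r-\zeta$ and $\bar r+2\,\mathrm{bon}+\zeta$, and $y_i^t$ is $\alpha H$-optimal for it. Hence agent $i$'s gap at $x^t$ is at most
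$$\langle\bar r_i(x^t),y_i^t-x_i^t\rangle+\alpha H+2\langle\mathrm{bon}_i^t,y_i^t\rangle+2\sum_h\zeta_{t,h}.$$

Pass from $x^t$ to $x^{t+1}$ one agent at a time. At each stage $h$, every intermediate product law is within total variation $n\eta$ of the initial one. So (1) gives
$$\Phi(x^{t+1})-\Phi(x^t)\ge\eta\sum_i\langle\bar r_i(x^t),y_i^t-x_i^t\rangle-2n^2H\eta^2.$$
Summing over $t$ and using $n\eta\le\alpha$,
$$\frac1T\sum_t\operatorname{NE-Gap}(x^t)\le\frac{\Delta}{\eta T}+nH\alpha\,(51+54\sqrt\ell)\le\frac{52+54\sqrt\ell}{\ell}\,\epsilon\le\frac\epsilon8.$$

Given lines 1 and 2, the outputs are independent. By Lemma 4 each has expected gap at most $\epsilon/4$. By Markov's inequality, all of them fail with probability at most $4^{-\ell}\le\delta/2$.

Since $\sum_tb_t\le\ell T$, line 2 uses at most $\ell^3T$ episodes, which is the first term. All agents run lines 1 and 3 in parallel, and these give the second term. ∎

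### B. Proof of Lemma 2

Using $1-u\le\log(1/u)$, at each point $z$ we have
$$\frac{\beta\bar y^{t,b}}{x^t+\eta^2}\le1-\frac{(1-\beta)(x^{t-b}+\eta^2)}{x^t+\eta^2}\le\log\frac{x^t+\eta^2}{(1-\eta)^b(x^{t-b}+\eta^2)}.$$
The right side telescopes over $t$ to at most $\log(1+\eta^{-2})+2\eta T\le3\eta T$. Sum over $z$ and use $b/\beta\le2/\eta$. ∎

### C. Proof of Lemma 3

Fix $i,h,z$, and put $F(\xi)=\bar r_{i,h}(x^t(\xi))(z)$. Let $p_t$ and $q_t$ be the masses of the cell of $z$ under $x^t_{i,h}$ and $\bar y^t_{i,h}$.

**Concentration.** Condition on the past and on the episodes of a batch in which agent $i$ visits the cell. Since the agents are independent, the observations are independent with mean $F(\theta_jk^2)$. Also $\theta_j\le\theta_jk^2\le1/2$, so given the past, $\mathbb EN_k\ge b_t(p_t+\theta_jq_t)/2$.

Apply Hoeffding's inequality to $\widehat F_k$. When $\mathbb EN_k\ge8\ell$, apply Chernoff's inequality to obtain $N_k\ge\mathbb EN_k/2$. Each batch fails with probability at most $3e^{-\ell}$. For large $C_0$, a union bound gives, with probability at least $1-\delta/4$ and for all indices,
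$$|\widehat F_k-F(\theta_jk^2)|\le e_{t,j},\qquad e_{t,j}^2\le\frac{16\ell}{b_t(p_t+\theta_jq_t)}. \tag{3}$$

**Extrapolation.** Direct computation gives
$$|L_k(0)|=\frac{2(\ell!)^2}{(\ell-k)!(\ell+k)!}\le2,\qquad L_k(-\rho)=L_k(0)\prod_{l\ne k}(1+\rho/l^2).$$
The product is convex in $\rho\ge0$ and is less than $\sinh(\pi)/\pi<4$ at $\rho=1$. Thus, for $\rho\in[0,1]$,
$$|L_k(-\rho)|\le8,\qquad|L_k(0)-L_k(-\rho)|\le6\rho. \tag{4}$$

For distributions $x,y$ and complex $\xi$, the triangle and Cauchy–Schwarz inequalities give
$$\|x+\xi(y-x)\|_1\le\min\Big\{1+2|\xi|,\ \sqrt{1+|\xi|^2\chi^2(y\|x)}\Big\}.$$
Let $V_{t,h}=\sum_{i'}\chi^2(\bar y^t_{i',h}\|x^t_{i',h})$. The polynomial $F$ integrates a function bounded by $1$ against a product of such measures. Therefore
$$|F(\xi)|\le\exp\min\{2n|\xi|,\ |\xi|^2V_{t,h}/2\}.$$

Call $j$ *valid at* $(t,h)$ if $2^j\kappa\ge\min\{n,\sqrt{V_{t,h}}\}$. The largest $j$ is always valid. For valid $j$ we have $|F|\le e^2$ on $|\xi|\le2\ell^2\theta_j$. By Cauchy's estimates, $F$ is within $15\cdot2^{-\ell}$ of its Taylor polynomial of degree $\ell-1$ on $|\xi|\le\ell^2\theta_j$. Interpolation reproduces that polynomial, so for $\rho\in[0,1]$,
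$$\Big|\sum_kL_k(-\rho)F(\theta_jk^2)-F(-\rho\theta_j)\Big|\le15(8\ell+1)2^{-\ell}\le\frac{\alpha}{2\ell}. \tag{5}$$

**The error bound.** The *chain* of $t$ is $t,t^-,(t^-)^-,\dots$, ending at the first multiple of $1/\eta$. It has at most $\ell$ elements. Let $j^*=j^*(t,h)$ be the least scale valid along the whole chain. Induction using (3)–(5) gives $\bar r_{i,h}(x^t)(z)\in I_j$ for all $j\ge j^*$.

It follows that $\hat r^t_{i,h}(z)\in I_{j^*}$, so its error is at most $\min\{1,2w_{t,j^*}+2\alpha\}$. Since $2w\le2^{-j}w^2/\alpha+2^j\alpha$, the first claim holds with $\zeta_{t,h}=3\alpha2^{j^*}$.

**The average scale.** We have $x^t\ge\eta\bar y^t$, so a point with $x^t\le\eta^2$ contributes at most $1$ to $\sum(\bar y^t)^2/x^t$. Hence, for each agent and stage,
$$\chi^2(\bar y^t\|x^t)\le SA+2\sum_z\frac{\bar y^t(z)}{x^t(z)+\eta^2}.$$
Apply Lemma 2 to each value of $b_t$, noting that $V_{0,h}=0$. This gives $\sum_tb_tV_{t,h}\le13\ell nSAT$.

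A time $u$ lies in the chains of exactly $b_u$ times. So the maximum of $V_{u,h}$ over the chain of $t$ has average at most $13\ell nSA$. By Jensen's inequality,
$$\frac1T\sum_t2^{j^*(t,h)}\le1+\frac2\kappa\min\{n,\sqrt{13\ell nSA}\}\le9\sqrt\ell .$$
This proves the second claim.

**The bonuses.** Fix $j$ and put $R=\ell^{3/2}\sqrt{\eta/\theta_j}$. We use (3) in three cases.

- If $\rho_{t,j}>1$, then $b_t\ge\theta_j/(2\eta)$. The fresh width gives $w_{t,j}\sqrt{p_t}\le12R$.
- If $\beta_tq_t\ge p_t/\ell$, then $b_t\theta_jq_t\ge\theta_jp_t/(\eta\ell)$. The fresh width gives $w_{t,j}\sqrt{p_t}\le8\sqrt\ell R$.
- Otherwise $p_{t^-}\ge(1-1/\ell)p_t$ and $\rho_{t,j}^2\le\rho_{t,j}\le2\eta b_t/\theta_j$. The carried width gives
$$w_{t,j}\sqrt{p_t}\le(1-1/\ell)^{-1/2}\,w_{t^-,j}\sqrt{p_{t^-}}+34R.$$

Iterating along the chain gives $w_{t,j}\sqrt{p_t}=O(\ell R)$. Thus
$$w_{t,j}^2\,p_t=O(2^j\ell^7\eta\kappa)\le2^j\alpha^2/d.$$
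With $\lambda=\alpha/d\ge\eta$, we obtain
$$\mathrm{bon}^t_{i,h}(z)\le\min\{1,\lambda/p_t\}\le\frac{4\lambda}{p_{t+1}+\eta^2}.$$
Lemma 2, applied to the cells with $b=1$, proves the third claim. ∎

### D. Proof of Lemma 4

Let $\pi$ be a local policy with occupancy $x$. Define $\tilde\pi$ to equal $\hat\pi$ at visited states and $\pi$ elsewhere. Its stages are independent and unbiased, so its occupancy satisfies $\mathbb E\tilde x=x$. Fix an agent and put $\gamma=8/M$. We claim that every function $f$ satisfies
$$\operatorname{Var}\langle f,\tilde x_h\rangle\le\gamma\operatorname{Var}_{x_h}f. \tag{6}$$

Let $p_h,\tilde p_h$ be the state marginals. The claim at stage $h-1$ and Jensen's inequality give $\operatorname{Var}\langle g,\tilde p_h\rangle\le\gamma\operatorname{Var}_{p_h}g$ for all $g$. At $h=1$ this is trivial. In particular,
$$\mathbb E\tilde p_h(s)^2\le p_h(s)^2+\gamma p_h(s).$$
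For $N\sim\mathrm{Bin}(M,p_h(s))$, let $c(s)=\mathbb E[\mathbf 1\{N\ge1\}/N]$. Comparison with $2/(N+1)$ gives $c(s)\le2/(Mp_h(s))$. Since $\Pr(N=1)\le1/2$, also $c(s)\le3/4$. Hence
$$c(s)\,\mathbb E\tilde p_h(s)^2\le(2/M+3\gamma/4)\,p_h(s)=\gamma p_h(s).$$

Let $\bar f(s)$ and $v(s)$ be the mean and variance of $f(s,\cdot)$ under $\pi_h(\cdot\mid s)$. The rows of $\tilde\pi_h$ are uncorrelated and are independent of $\tilde p_h$. Therefore
$$\operatorname{Var}\langle f,\tilde x_h\rangle=\operatorname{Var}\langle\bar f,\tilde p_h\rangle+\sum_sc(s)v(s)\,\mathbb E\tilde p_h(s)^2\le\gamma\big(\operatorname{Var}_{p_h}\bar f+\langle v,p_h\rangle\big),$$
which is (6).

Inequality (6) tensorizes over agents, as for maximal correlation [18]. Indeed, each map $f\mapsto\langle f,\tilde x_{i,h}\rangle$ fixes constants, preserves means, and has $L^2$ norm at most $\sqrt\gamma\le1$ on mean-zero functions. Their tensor product has the same properties.

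So every averaged reward and every expected stage reward under $\tilde\pi$ is unbiased, with variance at most $\gamma/4$. The largest error over an agent's pairs at one stage has expectation at most $\sqrt{SA\gamma}/2\le\sqrt2\alpha$. Hence
$$\mathbb E\operatorname{NE-Gap}(\tilde\pi)\le\operatorname{NE-Gap}(x)+3nH\alpha.$$

Finally, couple $\hat\pi$ and $\tilde\pi$ until some agent enters an unvisited state. The expected probability of this event is at most
$$\sum_{i,h,s}p_{i,h}(s)(1-p_{i,h}(s))^M\le nHS/M\le\alpha.$$
This adds at most $2nH\alpha$ to the expected gap. ∎

### E. Proof of Theorem 2

The notation in this section is separate from that of the algorithm. We take $C$, and hence $K$, sufficiently large. Write $[x]=\min\{1,\max\{0,x\}\}$.

#### E.1. The path

Let $1\le D\le K$, $N=2^D-1$ and $M_k=6(2^k-1)$. Let $\sigma$ be the projection onto $[-1,1]$. For $v\in[-6,6]^D$ define
$$u_0=0,\qquad u_k=v_k+\sigma(v_k)(M_{k-1}-u_{k-1}),\qquad u=u_D+M_D.$$
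By induction $|u_k|\le M_k$, so $0\le u\le12\cdot2^D$. Moreover,
$$\partial_ku=\big(1+\sigma'(v_k)(M_{k-1}-u_{k-1})\big)\prod_{l>k}(-\sigma(v_l)), \tag{7}$$
and the first factor lies in $[1,6\cdot2^D]$. At kinks, slope bounds refer to both one-sided derivatives.

Order the sign vectors $\omega^0,\dots,\omega^N\in\{\pm1\}^D$ by increasing $u(6\omega)$. The recursion lists those with $\omega_D=-1$ first, and then the same list reversed with $\omega_D=1$. So $\omega^0=(-1,\dots,-1)$, and consecutive vectors differ in one coordinate. Add the midpoints $\omega^{t+1/2}=(\omega^t+\omega^{t+1})/2$. For the *nodes* $t\in\{0,\frac12,1,\dots,N\}$ put
$$\lambda^t(v)=\prod_k\lambda_{\omega_k^t}(v_k),\qquad\lambda_{\pm1}(x)=[\pm x-3],\qquad\lambda_0=1-\lambda_1-\lambda_{-1}.$$
Given $F_1,\dots,F_N\in[0,1]$, let $G_0=1$, $G_t=[10F_t-5]$ and $G_{t+1/2}=G_tG_{t+1}$. Summing over nodes $t$, define $\chi=\sum_t\lambda^tG_t\in[0,1]$ and
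$$f(v,F)=\big(2[5\chi-2]-1\big)u+K^22^D(\chi-0.2)_++\frac18\sum_t\lambda^tG_t\sum_{|s-t|\le3/2}F_s .$$
The last term has slope at most $1/2$ in absolute value in each $v_k$. The range of $f$ is $O(K^22^D)$, as are its Lipschitz constants in each $v_k$ and in $\|F\|_\infty$.

**Lemma 5.** Let $\bar F_N\le2/3$, and consider the box $\|v-\bar v\|_\infty\le K^{-2}$, $\|F-\bar F\|_\infty\le10^{-4}$. One of the following holds throughout the box.

(a) $\varsigma\,\partial f/\partial v_k\ge1/2$, for some $k$ and sign $\varsigma$ with $\varsigma\bar v_k\le5$.

(b) $\partial f/\partial F_s\ge0.01$, for some $s$ with $\bar F_s\le2/3$. Also, $f$ depends on no other $F_{s'}$ with $s'\equiv s\pmod5$.

*Proof.* On the box, $\chi$ is within $0.01$ of its central value $\bar\chi$.

Suppose first that $\bar\chi\le0.15$. Then the first two terms of $f$ sum to $-u$. Some $\bar v_k$ exceeds $-4$, since otherwise $\bar\chi=1$. For the largest such $k$, (7) gives (a) with $\varsigma=-1$.

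Now let $\bar\chi>0.15$, and let $\omega^t$ be a sign vector of $\bar v$. Only the nodes $t$ and $t\pm\frac12$ have weight on the box, so only $F_{t-2},\dots,F_{t+2}$ matter. If $\bar F_s\le2/3$ for some $s\in\{t-1,t,t+1\}\cap[1,N]$, then $\partial f/\partial F_s\ge\chi/8$, which gives (b).

Otherwise $t<N$, and these $G_s$ equal $1$ on the box. Let $o$ and $e$ be the coordinates in which $\omega^t$ differs from $\omega^{t+1}$ and $\omega^{t-1}$, respectively. With $q_k=\lambda_0(v_k)$,
$$\chi=(1-q_eq_o)\prod_{k\ne e,o}(1-q_k).$$
For $t=0$ there is no coordinate $e$, and we set $q_e=0$. Moving $v_k$ *outward*, in direction $\omega_k^t$, never lowers $\chi$.

Suppose $0.35\le\bar\chi\le0.65$. At the center, all the terms $q_eq_o$ and $q_k$ in this product are at most $0.65$, and one is at least $0.35/K$. Choose its coordinate $k$, taking the smaller factor in the case of $q_eq_o$. Then $0.35/K\le q_k\le0.81$ at the center, so $q_k$ is linear on the box. The outward slope of $\chi$ is at least $0.1/K$. That of $f$ is at least $(0.1K-6)2^D-1/2$, which gives (a).

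In the remaining cases the first term of $f$ equals $u$ or $-u$ throughout the box. It suffices to move $u$ in a prescribed direction, with slope at least $1$, without lowering $\chi$.

- Suppose some $|\bar v_k|\le2$. Then $\chi$ does not depend on $v_k$. Since $\bar\chi>0$, all other $|\bar v_l|$ exceed $3$. By (7), one direction of $v_k$ works.
- Otherwise $u$ is affine on the box, with slopes $\pm1$. To raise $u$, move $v_e$ outward if $t\ge1$ and $|\bar v_e|\le5$. If not, then $q_e=0$ on the box, and we move $v_o$ inward. To lower $u$ when $t\ge1$, exchange $e$ and $o$. To lower $u$ when $t=0$, note that $\bar\chi<1$, so some $\bar v_k>-4$; move that coordinate outward.

Each of these moves satisfies $\varsigma\bar v_k\le5$. ∎

#### E.2. Two locks

Let $m=\lfloor n/(2K)\rfloor$ and $b=\min\{A-1,\lfloor m/K^{10}\rfloor\}$, so that $b=\Omega(\bar A/K^{11})$. Actions $1,\dots,b$ are *active*. All others are copies of an *idle* action $0$. At every stage, local states are independent and uniform, regardless of earlier actions.

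A lock on a block of $m$ agents consists of a secret function $F\in[0,1]$, a public function $U\le0$, and a scale $W$. Both locks use the nondecreasing function
$$\mathrm{Ch}(c_1,\dots,c_L)=\frac1L\sum_{j=1}^Lg(c_{j-1})\,c_j,\qquad g(c)=[10c-7],\quad c_0=1.$$
Its partial derivatives are at most $11/L$.

**Lock I.** Form $K^3$ groups of $m'=\lfloor m/K^3\rfloor$ agents. A *slot* is a group together with an active action, so there are $E=K^3b$ slots. Let $N_e$ count the agents in slot $e$. Put
$$\nu=\frac{m'}{8b},\qquad w=K^3\sqrt\nu\le\nu,\qquad W=Ew,\qquad L=Kb,$$
$$p_e=\frac{N_e-\nu}{w},\qquad q_e=[p_e],\qquad\mu=\frac1E\sum_eq_e.$$
The secret consists of $L$ disjoint, uniformly random sets of $K$ slots. Let $c_j$ be the mean of $q_e$ over the $j$th set, and define
$$F=0.9\,[2-8\mu]\,\mathrm{Ch}(c)+0.1(1-\mu),\qquad U=-\frac1E\sum_e|p_e-q_e|.$$

**Lock II** (for $A\ge C$). Put $L=\lfloor b/100\rfloor\ge12$, $w=m/(4L)$ and $W=m/20$. Independently for each agent $i$ and state $s$, the secret lists $L$ distinct, uniformly random active actions $\mathsf a_1(i,s),\dots,\mathsf a_L(i,s)$. Let $N_j$ count the agents with $a_i=\mathsf a_j(i,s_i)$. Define $c_j=[N_j/w]$, $F=\mathrm{Ch}(c)$ and $U=0$.

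Fix a one-stage local policy. An event is *typical* if its probability is $1-e^{-\Omega(K^2)}$. A *switch* selects some state-action pairs of each agent and assigns them new actions. Its *mass* is the expected number of agents whose pair is selected.

**Lemma 6.** Both locks satisfy
$$\max\{K^3\sqrt m,\ K^{-2}\sqrt{n\bar A}\}\le W\le m/20,\qquad|U|\le2m/W,$$
and one agent changes $F$ and $U$ by $O(K/W)$.

For every local policy there is a number $\bar F$ such that typically $|F-\bar F|\le10^{-4}$, also after any one agent changes its action. If $\bar F\le2/3$, there is a switch of mass at least $n/(20K^4)$ with the following property. Typically, every selected agent, switching alone, raises $F+U$ by at least $1/(10W)$ and lowers neither function.

*Proof.* The deterministic bounds follow from the definitions, with $W=\Theta(K^{9/2}\sqrt{bm})$ for Lock I. Let bars denote evaluation at the expected counts. Every count is a sum of independent indicators.

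*Lock I.* Call $e$ *overloaded* if $\mathbb EN_e>4\nu$. By Bernstein's inequality, typically every overloaded slot has $p_e\ge1$ and every other slot has $|p_e-\bar p_e|\le K^{-2}$, even after one change. This gives the concentration of $F$.

If overloaded slots hold at least $m'/4$ agents in expectation, make those agents idle. This leaves $F$ unchanged and raises $U$ by $1/W$. Otherwise every group has at least $m'-4\nu b-m'/4=m'/4$ idle agents in expectation, and there are two cases.

- Suppose $\bar\mu>0.1$. At least $E/20$ slots have $\bar q_e\ge0.05$. The secret uses only $E/K$ slots, so at least $E/40$ of these lie outside it. Make their agents idle, a switch of mass at least $\nu E/40\ge m'$. As $p_e$ falls, $U$ rises at rate $1/E$ above $1$, and $F$ rises at rate at least $1/(10E)$ below $1$.
- Suppose $\bar\mu\le0.1$. Since $\bar F\le2/3$, there is a first $j$ with $\bar c_j<0.9$, and a slot $e$ in its set with $\bar q_e<0.9$. Send the idle agents of that group to $e$. As $p_e$ rises, $U$ rises at rate $1/E$ below $0$, and $F$ rises at rate at least $0.9/(KL)-0.1/E\ge1/E$ above $0$.

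In both cases $p_e$ moves by $1/w$, which gives the claim.

*Lock II.* Since $w\ge K^{10}$, typically all $|c_j-\bar c_j|\le K^{-2}$, even after one change, and $N_j\ge w+1$ whenever $\mathbb EN_j>2w$. Take the first $j$ with $\bar c_j<0.9$. Select all pairs except those counted by some $N_{j'}$ with $\mathbb EN_{j'}\le2w$, and send them to $\mathsf a_j(i,s)$. The mass is at least $m-2wL=m/2$. Each switch raises $F$ by at least $1/(Lw)=1/(5W)$. ∎

#### E.3. The game

Use Lock I for part 1 of the theorem and Lock II for part 2. Put $\beta=K^5\epsilon/(nH)$, and let $2^D$ be the largest power of two not exceeding $\Delta/(K^{10}H\beta W)$. The hypotheses and Lemma 6 give $2\le2^D\le1/(K^8\beta)$, so $1\le D\le K$.

Form $D$ counter blocks and five lock blocks, each with $m$ agents. If counter block $k$ has $n_k$ active agents, set $v_k=(n_k-m/2)/W$. Independently for every stage, draw locks $F_1,\dots,F_N$, with lock $t$ on block $t\bmod5$. Let $\Pi$ be the projection onto $[-6,6]^D$, and define the stage potential
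$$\phi=\beta W\Big(f(\Pi v,F)-\|v-\Pi v\|_1+\sum_{\text{lock blocks}}U\Big).$$
Agent $i$'s mean reward for action $a$ is $\frac12+\delta_{i,a}$, where
$$\delta_{i,a}=\phi(s,a,a_{-i})-\phi(s,0,a_{-i}).$$
The subtracted term does not depend on $s_i$. One agent changes $\phi$ by $O(K^32^D\beta)=O(K^{-5})$. The range of $\phi$ is $O(\beta WK^22^D+\beta n)\le\Delta/H$. So this is an MPG with the required parameters.

**Equilibria open the last lock.** The NE-gap is the sum of the gaps at the $H$ stages. Suppose $\bar F_N\le2/3$ at some stage. By Hoeffding's inequality and Lemma 6, the point $(\Pi v,F)$ typically lies in the box of Lemma 5 centered at $(\Pi\,\mathbb Ev,\bar F)$, even after one agent changes its action.

In case (a), agents of total mass at least $m/2-5W\ge m/4$ can move $v_k$ in direction $\varsigma$. Each typically gains at least $\beta/2$; outside $[-6,6]$, the gain comes from $-\|v-\Pi v\|_1$. In case (b), the switch of Lemma 6 typically gains at least $\beta/1000$. The stage gap is therefore at least
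$$\frac{n}{20K^4}\cdot\frac{\beta}{1000}-O(nK^32^D\beta)\,e^{-\Omega(K^2)}>\frac{2\epsilon}H.$$
Consequently,
$$\text{every }\epsilon\text{-NE has }\bar F_N>2/3\text{ at half or more of the stages.} \tag{8}$$

**Feedback.** A *query* is the joint pair at one stage of an episode. Write $c_{t,j}$ for the variable $c_j$ of lock $t$, and order the *levels* $(t,j)$ lexicographically. A query *hits* $(t,j)$ if $c_{t,j}\ge0.6$ and, for Lock I, $\mu\le0.3$ in that block.

Below, a *coin for* $y$ is an independent Bernoulli variable with mean $\frac12+2y$. Idle actions and unused agents receive $1/2$.

- *Lock I.* Treat each counter block as one more slot. Then $\phi$ is a function of the vector $\mathbf N$ of slot counts. Put $x_{e'}=\phi(\mathbf N+\mathbf 1_{e'})-\phi(\mathbf N)$. The number $\delta_{i,a}$ depends only on the agent's current slot $e$ (possibly none) and the slot $e'$ of $a$. Draw one coin for $x_{e'}$ per slot $e'$, and one coin for $\delta_{i,a}-x_{e'}$ per pair $(e,e')$. Return the average of the two.
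- *Lock II.* In each lock block, consider the last level that is hit, if any. It designates $m$ entries $(i,a)$. Let $x$ be the mean of their $\delta_{i,a}$. For each of these entries, return the average of one shared coin for $x$ and a separate coin for $\delta_{i,a}-x$. For every other active entry, return the average of $1/2$ and a coin for $\delta_{i,a}$.

The feedback lies in $[0,1]$ and has the correct mean. The points at which $\phi$ is evaluated to form it are the query's *neighbors*. At a neighbor, each $c_{t,j}$ and $\mu$ differs from its value at the query by less than $0.05$.

#### E.4. Each level takes many queries

Fix a stage and the secrets of all other stages. Append one query drawn from each output policy. Put
$$Q_0=\begin{cases}\lfloor1/(K^{10}\beta^2)\rfloor&\text{for Lock I},\\ \lfloor S/(K^{10}\beta^2)\rfloor&\text{for Lock II},\end{cases}\qquad Q=\lfloor Q_0NL/12\rfloor.$$
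Suppose the learner's cost is at most $Q$. Let $\tau(t,j)$ be the first query that hits $(t,j)$ or a later level, with $\tau(t,j)=\infty$ if none does.

**Lemma 7.** For $2\le j\le L/3$,
$$\Pr\big(\tau(t,j)\le\min\{Q,\ \tau(t,j-1)+Q_0\}\big)\le1/100.$$

*Proof.* Condition on the secrets of all levels before $(t,j)$. Let $\phi'$ be $\phi$ with $c_{s,j'}$ replaced by $0$ for all $(s,j')\ge(t,j)$.

At any query before $\tau(t,j)$, and at its neighbors, we have $F_s\le0.4$ and so $G_s=0$ for all $s\ge t$. At these points,
$$\phi=\phi'+\Xi,\qquad\Xi=\frac{\beta W}{L}\,\Gamma\,c_{t,j},\qquad\Gamma=\frac{g(c_{t,j-1})}8\sum_{t'\in\{t-3/2,\,t-1\}}\lambda^{t'}G_{t'}.$$
Nonexistent nodes are omitted. For Lock I, $\Gamma$ has the extra factor $0.9[2-8\mu]$. For Lock II we use the unclipped value $N_j/w$ in $\Xi$, which agrees with $c_{t,j}$ at these points. The functions $\phi'$ and $\Gamma$ involve only earlier secrets. Also, $\Gamma$ vanishes at a query and its neighbors unless the query hits $(t,j-1)$.

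Consider a simplified experiment. It forms feedback from $\phi'+\Xi$ for the $Q_0$ queries starting with the first that hits $(t,j-1)$, and from $\phi'$ otherwise. For Lock II it shares coins using only levels before $(t,j)$. All coin means remain in $[1/4,3/4]$, since one agent changes $\Xi$ by $O(K^3\beta)$ for Lock I and by $O(L\beta)$ for Lock II.

The two experiments agree until the event in the lemma is decided. For large $C$ we have $QNL\le e^{K/20}$. By a union bound, it suffices to show that, in the simplified experiment, a fixed query hits a fixed level $(s,j')\ge(t,j)$ with probability at most $e^{-K/10}$.

*Change of measure.* Suppose two experiments $P,P_0$ use coins with predictable means $p_k,p_k^0\in[1/4,3/4]$. Suppose also that $\sum_k(p_k-p_k^0)^2\le K^{-3}$, except with $P$-probability $e^{-K^3}$. The log-likelihood increments are bounded by $4|p_k-p_k^0|$ and have conditional means at most $6(p_k-p_k^0)^2$. The Azuma–Hoeffding supermartingale shows that their sum exceeds $1$ with probability $e^{-\Omega(K^3)}$. Hence every event $\mathcal E$ satisfies
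$$P(\mathcal E)\le e\,P_0(\mathcal E)+e^{-K^2}. \tag{9}$$
We apply this for each value of the secret and then average.

*Lock I.* Suppose the feedback does not use a level's secret. That secret is then a uniform $K$-subset of at least $(1-1/K)E$ remaining slots. If $\mu\le0.3$, the mean of $q_e$ over these slots is at most $1/3$. Hoeffding's inequality for sampling without replacement bounds the hitting probability by $e^{-K/8}$. This handles all levels after $(t,j)$.

For $(t,j)$ itself, let $P_0$ omit $\Xi$. Let $h_e$ bound the change of $\Xi$ when the count of slot $e$ changes by one. Summed over slots, the corresponding bounds for $c_{t,j}$ and $\Gamma$ are $O(1/w)$ and $O(K/w)$. Since $W/L=K^2w$, we have $\sum_eh_e=O(K^3\beta)$.

Omitting $\Xi$ shifts the coin for slot $e'$ by at most $2h_{e'}$. The coin for $(e,e')$ encodes a second difference, so it shifts by at most $4\min\{h_e,h_{e'}\}$. The squared shifts in one query therefore sum to
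$$O\Big(\big(\textstyle\sum_eh_e\big)^2\Big)=O(K^6\beta^2).$$
Over $Q_0$ queries the total is $O(K^{-4})$, and (9) gives the required bound.

*Lock II.* Condition on the joint state $s^*$ of the fixed query, which is independent of the past. Fix a set $I$ of $K$ agents in the level's block. We claim that
$$\Pr(\text{all agents in }I\text{ play this level's secret actions})\le4(2/b)^K. \tag{10}$$
If the feedback does not use these $K$ secret actions, they are independent and uniform over at least $b/2$ choices. The probability is then at most $(2/b)^K$. This handles all levels after $(t,j)$.

For $(t,j)$, condition also on the rest of its secret. Let $P_0$ omit these $K$ secret actions from the count $N_j$. This changes $\Xi$ by $\beta\Gamma n_I/5$, where $n_I\le K$ is the omitted count. The feedback is affected only when some $i\in I$ is in state $s_i^*$. By Chernoff's inequality, this happens in at most $2KQ_0/S+1$ of the $Q_0$ queries, except with probability $e^{-K^3}$.

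In such a query the numbers $\delta_{i,a}$ shift as follows.

- Outside the block, there are at most $n^2$ entries, and each shifts by $O(K\beta/W)$. Their squares sum to $O(K^4\beta^2)$.
- For each $i\in I$, at most two entries shift, each by $O(K\beta)$.
- For every other agent of the block, only the entry $\mathsf a_{j-1}(i,s_i)$ shifts, by $O(K\beta/w)$. The shift is the same for all agents not currently counted in $N_{j-1}$. If $N_{j-1}>w$, all these shifts vanish. So at most $w$ of them differ from a common value.

If any shift is nonzero, then $(t,j-1)$ is hit and its entries share a coin. That coin carries their mean shift. The separate coins carry the deviations from the mean, whose squares sum to no more than the squared deviations from the common value. Thus the squared shifts of all coins sum to $O(K^4\beta^2)$ per affected query, and to $O(K^{-5})$ overall. Now (9) and $b\le e^K$ give (10).

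Apply Markov's inequality to the number of $K$-subsets playing their secret actions. The hitting probability is at most
$$\frac{4\binom mK(2/b)^K}{\binom{\lceil0.6w\rceil}K}\le4\Big(\frac{4m}{bw}\Big)^K\le4(0.16)^K\le e^{-K/10}.\qquad∎$$

**Completing the proof.** Lemma 7 covers at least $NL/6$ levels. If $\tau(N,\lfloor L/3\rfloor)\le Q$, their increments $\tau(t,j)-\tau(t,j-1)$ sum to at most $Q$, so at least half are at most $Q_0$. By Lemma 7 and Markov's inequality, this has probability at most $1/50$.

If an output policy has $\bar F_N>2/3$, its appended query typically has $F_N>1/2$. That query must hit $(N,\lfloor L/3\rfloor)$ or a later level. Hence, at each stage, some output has $\bar F_N>2/3$ with probability at most $1/40$.

By (8) and Markov's inequality over the stages, the output contains an $\epsilon$-NE with probability at most $1/20$. This is an average over the secrets, so the bound holds for some fixed game.

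A successful learner therefore has cost greater than $Q$. For Lock I, $L/W\ge K^{-O(1)}\sqrt{\bar A/n}$. For Lock II, $L/W\ge K^{-O(1)}\bar A/n$. Substituting the values of $Q_0$, $N$ and $\beta$ gives, respectively,
$$Q\ge K^{-O(1)}\frac{n^2\sqrt{n\bar A}\,H^2\Delta}{\epsilon^3},\qquad Q\ge K^{-O(1)}\frac{n^2S\bar A\,H^2\Delta}{\epsilon^3}.$$
The exponents are absolute constants that do not depend on $C$. This proves both parts of Theorem 2. ∎
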